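# A Dichotomy for Minimal Time Functions Associated with Closed Convex Graphs and Complete Bounded Convex Dynamics in Hausdorff Topological Vector Spaces

Claude

*Autonomous unpublished manuscript*

Let $F$ be a real Hausdorff topological vector space, not necessarily locally convex, and let $\Omega\neq\{0\}$ be a complete bounded convex subset of $F$ containing $0$. We consider the minimal time functions $\mathcal T_{M,\Omega}$ of all mappings $M:E\rightrightarrows F$ with closed convex graph, empty values being allowed. If $\Omega$ is convexly compact, all of them are lower semicontinuous, for every Hausdorff topological vector space $E$. If it is not, then every convex function $f:\mathbb R^d\to[0,+\infty]$ that has analytic sublevel sets, and the same zeros and recession directions as its lower semicontinuous hull, equals $\mathcal T_{M,\Omega}(\cdot,0)$ for some $M$. In particular, non-Borel functions occur for $d=2$. When $F$ is separable and metrizable, no other functions occur. When $F$ is in addition locally convex, we also obtain an exact description over every separable Fréchet space $E$. Examples show that the completeness of $\Omega$, and the separability and local convexity of $F$, cannot be dropped where they are assumed.

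## 1. Introduction

Given Hausdorff topological vector spaces $E$ and $F$, a mapping $M:E\rightrightarrows F$, and a bounded set of velocities $\Omega\subset F$, the time needed to reach $M(x)$ from $y$ is

$$\mathcal T_{M,\Omega}(x,y):=\inf\{t\ge0: M(x)\cap(y+t\Omega)\ne\emptyset\}.\tag{1}$$

For $M\equiv S$ this is the usual minimal time function $T_{S,\Omega}(y)$. For the unit ball of a normed space it is the distance to images $\Delta_M(x,y)$.

Bounkhel [1] studied (1) for closed convex graphs. His descriptions of tangent and normal cones at points outside the graph [1, Theorems 12 and 14] assume that $\mathcal T_{M,\Omega}$ is lower semicontinuous (l.s.c.). He proves this property when $\Omega$ is compact, when $\Omega$ is weakly compact and the graph is weakly closed, and for closed convex data in a reflexive Banach space [1, Proposition 4, Corollaries 5 and 6]. For a fixed target, the reflexive case is due to Mordukhovich and Nam [2, Proposition 3.5], and unbounded dynamics are treated in [3]. In locally convex spaces, $T_{S,\Omega}$ is continuous when $\Omega$ is a convex neighborhood of zero [4, Proposition 3.8].

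We determine how far the semicontinuity results of [1] extend, and which functions appear beyond that limit. Assume that

$$\Omega\text{ is complete, bounded and convex},\qquad 0\in\Omega\ne\{0\}.\tag{H}$$

The condition $0\in\Omega$ is a normalization, since (1) is unchanged when $\Omega$ is replaced by $[0,1]\Omega$. Put

$$\mathcal R(E,\Omega):=\{\mathcal T_{M,\Omega}(\cdot,0): M:E\rightrightarrows F\text{ has closed convex graph}\}.$$

Up to a translation of $M$, these are the penalty terms of [1, Section 5] for convex constraints. Unlike the standing convention of [1], we allow empty values; Corollary 15 treats a fixed nonempty target. Under (H) we prove the following.

1. If $\Omega$ is convexly compact in the sense of Žitković [5], then $\mathcal T_{M,\Omega}$ is l.s.c. for every $E$ and every closed convex graph (Theorem 5). Neither local convexity nor metrizability is needed.
2. Otherwise, $\mathcal R(\mathbb R^2,\Omega)$ contains non-Borel functions (Theorem 13). Thus the hypothesis in item 1 cannot be weakened, even if only Borel measurability is required.
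3. In the second case we describe $\mathcal R(E,\Omega)$ exactly when $F$ is separable and metrizable and either $E=\mathbb R^d$ (Corollary 10), or $F$ is locally convex and $E$ is a separable Fréchet space (Theorem 8).

For example, let $\Omega$ be the unit ball of $L^1[0,1]$. In $L^p[0,1]$, $0\le p<1$, it is convexly compact [6], so item 1 applies although $\Omega$ is not compact and the dual space is trivial. In $L^1[0,1]$ the same set falls under item 2.

In Banach spaces, convex compactness is weak compactness by Šmulian's theorem [7], which Dieudonné [8] extended to complete locally convex spaces. Section 3 provides a substitute for these results that does not use $F^*$. The closest earlier construction to ours is that of Kaufman [9], who renormed every nonreflexive Banach space so that its norm-attaining functionals form a non-Borel set; see also [10]. We borrow his idea of embedding the Baire space so that convergence of barycenters forces tightness of the measures. Here, however, the gauge is prescribed, the space need not be locally convex, and a whole function has to be reproduced exactly.

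Marginal functions of this type belong to the lower cs-closed functions of [11]. Our conditions (C1) and (C3) below are variants of closedness under convex series [12] and of measure convexity [13]. We know of no earlier description of $\mathcal R(E,\Omega)$ in the second case, even for the unit ball of a Banach space.

Section 2 fixes notation. Sections 3 and 4 treat the two cases, and Section 5 applies them to measurability, subdifferentiability, and fixed targets.

## 2. Notations and Preliminaries

All vector spaces are real. Unless otherwise stated, $F$ is a Hausdorff topological vector space and $\Omega\subset F$ satisfies (H). Completeness means that every Cauchy net in $\Omega$ converges in $\Omega$. Fréchet spaces are locally convex. With $\rho_\Omega(y):=\inf\{t\ge0:y\in t\Omega\}$, we have

$$\mathcal T_{M,\Omega}(x,0)=\inf\{\rho_\Omega(y):y\in M(x)\}.\tag{2}$$

The sets $t\Omega$ increase with $t\geq 0$. Moreover,

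$$y_i\in t_i\Omega,\quad t_i\geq 0,\quad \sum_i t_i\le t<\infty\quad\Longrightarrow\quad \sum_i y_i\text{ converges to a point of }t\Omega,\tag{3}$$

because the partial sums lie in $t\Omega$ and are Cauchy by boundedness.

Let $X$ be the linear span of $\Omega$, normed by the Minkowski function of $B:=\Omega-\Omega$. For $\varphi\in X^*$ put $\sigma(\varphi):=\sup_\Omega\varphi$. Then $\sigma$ is sublinear and $0\le\sigma(\varphi)\le\|\varphi\|$. Elements of $X^*$ need not be continuous for the topology of $F$. Closures of subsets of $F$ are always taken in $F$.

An *F-seminorm* is a subadditive function $q\ge0$ such that $q(\lambda z)\le q(z)$ for $|\lambda|\le1$ and $q(\lambda z)\to0$ as $\lambda\to0$. The continuous F-seminorms on a topological vector space form a directed set and generate its topology [14, Section 2.7]. In place of local convexity we use the estimate

$$q(z_m)\le\eta2^{-m}\ \text{ for all }m\quad\Longrightarrow\quad q\le\eta2^{1-n}\ \text{ on }\operatorname{co}\{z_m:m\ge n\}.\tag{4}$$

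A sequence with terms $z_n'\in\operatorname{co}\{z_m:m\ge n\}$ is called a sequence of *forward convex combinations* of $(z_n)$.

**Definition 1.** Let $W$ be a convex subset of a topological vector space.

1. $W$ is *convexly compact* if every family of closed convex subsets of $W$ with the finite intersection property has a common point.
2. $W$ has the *convex Cauchy property* if, for each continuous F-seminorm $q$, every sequence in $W$ has a $q$-Cauchy sequence of forward convex combinations.
3. A sequence $(w_n)$ is *escaping* if $\bigcap_n\overline{\operatorname{co}}\{w_m:m\ge n\}=\emptyset$.
4. A sequence $(w_n)$ in $\Omega$ is *supported* if $\psi(w_n)\to1$ for some $\psi\in X^*$ with $\sigma(\psi)=1$.

A subset of a Polish space is *analytic* if it is empty or a continuous image of $\mathcal N:=\mathbb N^{\mathbb N}$, where $\mathbb N=\{1,2,\dots\}$. Every uncountable Polish space has an analytic non-Borel subset. A closed subset of a product of two Polish spaces has an analytic projection, over which it admits a universally measurable selection (Jankov–von Neumann). See [15, Sections 14, 18 and 21].

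In a Hausdorff locally convex space, a Radon probability measure on a compact subset of a complete convex set has a barycenter in that set. In $\mathbb R^k$, every convex set contains the mean of each integrable random vector with values in it [16].

## 3. Convexly Compact Dynamics

We begin with an approximation lemma of Brøndsted–Rockafellar type [17].

**Lemma 2.** *Let $K_1\supset K_2\supset\cdots$ be nonempty convex subsets of $\Omega$, and let $\epsilon>0$. There exist $r\in[0,1]$, points $e_n\in K_n$, and a supported sequence $(w_n)$ such that $\|e_n-rw_n\|<2\epsilon$ for all $n$.*

*Proof.* Choose a point in each $K_n$, and let $\ell\in X^{**}$ be a weak\* cluster point of this sequence. Then

$$\inf_{K_n}\varphi\le\ell(\varphi)\le\sigma(\varphi),\qquad\forall n,\ \forall\varphi\in X^*.$$

Put $r:=\sup\{\ell(\varphi):\sigma(\varphi)\le1\}\in[0,1]$. The function $\Phi:=r\sigma-\ell$ is continuous and nonnegative.

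There is $\varphi_0$ with $\sigma(\varphi_0)=1$ and $\Phi(\varphi_0)\le\epsilon/2$. If $r>0$, normalize a functional that nearly attains the supremum. If $r=0$, then $\ell=0$ and any $\varphi_0$ with $\sigma(\varphi_0)=1$ will do; one exists because $\Omega\ne\{0\}$.

Ekeland's principle [18] in the Banach space $X^*$ gives $\psi$ with $\|\psi-\varphi_0\|\le1/2$ and

$$\Phi(\psi)\le\Phi(\psi+\varphi)+\epsilon\|\varphi\|,\qquad\forall\varphi\in X^*.\tag{5}$$

In particular $\sigma(\psi)\ge1/2$. Let $H_n:=\{w\in\Omega:\psi(w)>\sigma(\psi)-1/n\}$. Any sequence with $w_n\in H_n$ is supported by $\psi/\sigma(\psi)$, so it suffices to show that $\operatorname{dist}(K_n,rH_n)<2\epsilon$ in $X$.

Suppose this fails for some $n$. Separation in $X$ gives $\varphi\in X^*$ with $\|\varphi\|=1$ and

$$\ell(\varphi)\ge\inf_{K_n}\varphi\ge r\beta+2\epsilon,\qquad\text{where }\beta:=\sup_{H_n}\varphi\ge-1.$$

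Take $t:=1/(2n)$. On $\Omega\setminus H_n$ we have $\psi+t\varphi\le\sigma(\psi)-t\le\sigma(\psi)+t\beta$, and the last bound also holds on $H_n$. Hence

$$\Phi(\psi+t\varphi)\le\Phi(\psi)+t(r\beta-\ell(\varphi))\le\Phi(\psi)-2t\epsilon,$$

which contradicts (5). $\square$

**Lemma 3.** *If $\Omega$ contains no supported escaping sequence, then it has the convex Cauchy property.*

*Proof.* Fix a continuous F-seminorm $q$. Let $\eta>0$, and let $(K_n)$ be a decreasing sequence of nonempty convex subsets of $\Omega$. We first construct another such sequence $K_n'\subset K_n$ for which $K_1'$ has $q$-diameter at most $4\eta$.

Choose $\epsilon>0$ with $q\le\eta$ on $2\epsilon B$, and apply Lemma 2. Since $(w_n)$ is not escaping, there are a point $w$ and forward convex combinations $w_n'$ with $q(w_n'-w)\le\eta2^{-n}$. Let $e_n'\in K_n$ be the combinations of $(e_n)$ with the same coefficients, and put $K_n':=\operatorname{co}\{e_m':m\ge n\}$. Every $e\in K_1'$ has the form $rw'+b$ with $w'\in\operatorname{co}\{w_m':m\geq 1\}$ and $b\in2\epsilon B$. By (4), $q(e-rw)\le2\eta$, as required.

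Now let $(z_n)$ be a sequence in $\Omega$. Start from $K_n^0:=\operatorname{co}\{z_m:m\ge n\}$, and obtain $(K_n^k)_n$ from $(K_n^{k-1})_n$ by this construction with $\eta=1/k$. Choose $z_k'\in K_k^k\subset K_k^0$. Then $z_l'\in K_1^k$ for $l\ge k$, so $(z_k')$ is $q$-Cauchy. $\square$

The next proposition passes from sequences to arbitrary families. Its third step is the argument of Bourbaki's theorem on nonempty inverse limits [19, Chapter III, §7.4].

**Proposition 4.** *Let $W$ be a nonempty complete convex subset of a Hausdorff topological vector space $Z$. If $W$ has the convex Cauchy property, then $W$ is convexly compact, and $C-W$ is closed for every closed convex set $C\subset Z$.*

*Proof.* For a continuous F-seminorm $q$, let $Z_q$ be the completion of $Z/q^{-1}(0)$, with F-norm still denoted by $q$. Let $\pi_q:Z\to Z_q$ and, for $p\le q$, $\pi_{pq}:Z_q\to Z_p$ be the canonical maps. For $A\subset Z$ put $A_q:=\operatorname{cl}(\pi_qA)$. Note that $z\in\operatorname{cl}A$ if and only if $\pi_qz\in A_q$ for every $q$.

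*Step 1. Every sequence $(z_n)$ in $W_q$ has convergent forward convex combinations.* Choose $w_n\in W$ with $q(z_n-\pi_qw_n)\le2^{-n}$, and take $q$-Cauchy forward convex combinations of $(w_n)$. By (4), the same combinations of $(z_n)$ converge. This has two consequences.

(i) Every decreasing sequence of nonempty closed convex subsets of $W_q$ has a common point.

(ii) Let $p\le q$, and let $A\subset W_q$ and $D\subset Z_p$ be closed convex sets with $\operatorname{dist}(\pi_{pq}A,D)=0$. Then $\pi_{pq}A$ meets $D$. In particular, $\pi_{pq}A$ is closed.

For (i), apply Step 1 to a sequence with one point in each set. For (ii), choose $a_n\in A$ and $d_n\in D$ with $p(\pi_{pq}a_n-d_n)\le2^{-n}$. Some forward convex combinations of $(a_n)$ converge to a point $a\in A$. By (4), the same combinations of $(d_n)$ converge to $\pi_{pq}a$.

*Step 2. $W_q$ is convexly compact.* Let $\mathcal K$ be a nonempty family of nonempty closed convex subsets of $W_q$, stable under finite intersections. For nonempty $\mathcal L\subset\mathcal K$, define the 1-Lipschitz function

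$$h_{\mathcal L}(z):=\sup_{K\in\mathcal L}\min\{1,\operatorname{dist}(z,K)\}.$$

At any given point, $h_{\mathcal K}$ is the supremum over a countable subfamily. By countably many successive enlargements we therefore obtain a nonempty countable family $\mathcal L\subset\mathcal K$ and a countable set $D\subset W_q$ such that:

- $\mathcal L$ is stable under finite intersections, and $D$ under rational convex combinations;
- $D$ meets every member of $\mathcal L$;
- $h_{\mathcal L}=h_{\mathcal K}$ on $D$.

The set $\operatorname{cl}D$ is convex, so (i) gives $z\in\operatorname{cl}D\cap\bigcap\mathcal L$. By continuity, $h_{\mathcal K}(z)=h_{\mathcal L}(z)=0$. Hence $z\in\bigcap\mathcal K$.

*Step 3.* Call $(A^q)_q$ *compatible* if each $A^q$ is a nonempty closed convex subset of $W_q$ and $\pi_{pq}A^q\subset A^p$ for $p\le q$. We claim that there is then $w\in W$ with $\pi_qw\in A^q$ for all $q$.

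By Step 2 and Zorn's lemma, we may assume that $(A^q)$ is minimal for componentwise inclusion. The sets $\bigcap_{q\ge p}\pi_{pq}A^q$ are closed and nonempty by (ii) and Step 2, and they form a compatible family. Minimality gives $\pi_{pq}A^q=A^p$ for all $p\le q$.

Fix $p$ and $a\in A^p$. Replacing $A^q$ by $A^q\cap\pi_{pq}^{-1}(a)$ for $q\ge p$, and leaving the other sets unchanged, gives another compatible family. Thus every $A^p$ is a singleton $\{a_p\}$.

Choose $w_{q,n}\in W$ with $q(\pi_qw_{q,n}-a_q)<1/n$. For $q\ge p$ we have $p(\pi_pw_{q,n}-a_p)<1/n$. The net $(w_{q,n})$ is therefore Cauchy, and its limit $w\in W$ satisfies $\pi_pw=a_p$ for all $p$.

*Step 4.* Let $\mathcal K$ be a family of closed convex subsets of $W$ with the finite intersection property. By Step 2, the sets $A^q:=\bigcap_{K\in\mathcal K}K_q$ form a compatible family. The point given by Step 3 belongs to every $K\in\mathcal K$.

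Finally, let $z\in\operatorname{cl}(C-W)$. By (ii) with $p=q$, the sets $A^q:=W_q\cap(C-z)_q$ are nonempty, and they are compatible. Step 3 gives $w\in W\cap(C-z)$, so $z\in C-W$. $\square$

**Theorem 5.** *Assume (H). Then $\Omega$ is convexly compact if and only if it contains no supported escaping sequence. In that case, for every Hausdorff topological vector space $E$:*

1. *$\mathcal T_{M,\Omega}$ is l.s.c. on $E\times F$ whenever $\operatorname{gph}M$ is closed and convex;*
2. *$\mathcal R(E,\Omega)$ is the set of all l.s.c. convex functions $E\to[0,+\infty]$.*

*Proof.* A convexly compact set $\Omega$ contains no escaping sequence. The converse follows from Lemma 3 and Proposition 4.

(1) By Lemma 3, each set $\{0\}\times t\Omega$ has the convex Cauchy property in $E\times F$. For $r\ge0$,

$$\{\mathcal T_{M,\Omega}\le r\}=\bigcap_{t>r}\big(\operatorname{gph}M-(\{0\}\times t\Omega)\big),$$

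and this set is closed by Proposition 4.

(2) Members of $\mathcal R(E,\Omega)$ are l.s.c. by part (1) and convex by formula (2). Conversely, let $f\geq 0$ be l.s.c. and convex. Choose $u$ with $\rho_\Omega(u)=1$ and put $M(x):=\{tu:t\in\mathbb R,\ t\ge f(x)\}$. This mapping has closed convex graph, and $\mathcal T_{M,\Omega}(\cdot,0)=f$. $\square$

For convex dynamics and convex graphs, this theorem contains Proposition 4 and Corollary 6 of [1].

## 4. Dynamics That Are Not Convexly Compact

We first place a copy of the positive cone $\ell_1^+$ in $F$.

**Lemma 6.** *Assume that $\Omega$ is not convexly compact. There exist a continuous linear map $J:\ell_1\to F$ with range in $X$, a functional $\psi\in X^*$ with $\sigma(\psi)=1$, and numbers $c_n\to1$ such that*

$$\|a\|_1=\psi(Ja)\le\rho_\Omega(Ja)\le\sum_nc_na_n,\qquad\forall a\in\ell_1^+.\tag{6}$$

*Moreover, if $(a^\alpha)$ is a net in $\ell_1^+$ and $Ja^\alpha\to y$ in $F$, then a subnet converges in norm to some $a\in\ell_1^+$ with $Ja=y$.*

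*Proof.* Theorem 5 provides an escaping sequence $(w_n)$ supported by some $\psi$. We may assume that $\psi(w_n)\ge1/2$. Put $c_n:=1/\psi(w_n)\in[1,2]$ and $u_n:=c_nw_n$.

Corresponding convex combinations of $(u_m)_{m\ge n}$ and $(w_m)_{m\ge n}$ differ by an element of $\sup_{m\ge n}(c_m-1)\,\Omega$. These sets shrink to $0$, so $(u_n)$ is escaping too. Write $K_n:=\overline{\operatorname{co}}\{u_m:m\ge n\}$.

By (3), $Ja:=\sum_na_nu_n$ is well defined and lies in $2\|a\|_1B$. Thus $J$ is continuous into $X$ and into $F$, and $\psi(Ja)=\sum_na_n$. Together with $\psi\le\rho_\Omega$ on $X$ and (3), this gives (6).

Let $Ja^\alpha\to y$, and suppose first that $(a^\alpha)$ has a bounded subnet. Passing to a further subnet, we have $a^\alpha\to a$ coordinatewise and $\|a^\alpha\|_1\to s$. Put $\delta:=s-\|a\|_1\ge0$, and suppose that $\delta>0$. The normalized tails $\sum_{m\ge n}a_m^\alpha u_m\big/\sum_{m\ge n}a_m^\alpha$ lie in $K_n$. Taking the limit in $\alpha$ gives

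$$\frac{y-\sum_{m<n}a_mu_m}{s-\sum_{m<n}a_m}\in K_n,\qquad\forall n.$$

Letting $n\to\infty$, we obtain $(y-Ja)/\delta\in\bigcap_nK_n$, which is impossible. Hence $\delta=0$. In $\ell_1$, coordinatewise convergence together with convergence of the norms implies norm convergence. So $a^\alpha\to a$ and $Ja=y$.

If there is no bounded subnet, then $\|a^\alpha\|_1\to\infty$ and $J(a^\alpha/\|a^\alpha\|_1)\to0$. The first case yields $b\in\ell_1^+$ with $\|b\|_1=1$ and $Jb=0$, contrary to (6). $\square$

For the rest of this section $E$ is a separable Fréchet space. For $f:E\to[0,+\infty]$, put $G_f:=\{(x,t)\in E\times\mathbb R:f(x)<t\}$ and consider the following conditions.

**(C1)** If $x_i,z_j\in\operatorname{dom}f$ and $\lambda_i,\theta_j\ge0$ satisfy

$$\sum_{i\le j}\lambda_i(1,x_i)+\theta_j(1,z_j)\to(1,x)\quad\text{and}\quad\theta_jf(z_j)\to0\qquad(j\to\infty),\tag{7}$$

then $f(x)\le\sum_i\lambda_if(x_i)$.

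**(C2)** $G_f$ is analytic; equivalently, all sublevel sets of $f$ are analytic.

**(C3)** If $(x,t)$ is the barycenter of a Borel probability measure on a compact subset of $G_f$, then $f(x)\le t$.

Condition (C1) implies that $f$ is convex. Condition (C3) is a form of Jensen's inequality.

**Lemma 7.** *Let $f$ satisfy (C1). Let $\mu_n$ be finitely supported probability measures on $G_f$ whose barycenters converge to $(x,t)$. Suppose that there are compact sets $L_1\subset L_2\subset\cdots\subset G_f$ with*

$$\int_{G_f\setminus L_j}s\,d\mu_n(z,s)\le2^{-j},\qquad\forall n,j.\tag{8}$$

*If $f$ satisfies (C3), or if all $L_j$ are finite, then $f(x)\le t$.*

*Proof.* Put $L_0:=\emptyset$. After passing to a diagonal subsequence, the restrictions of $\mu_n$ to $L_i\setminus L_{i-1}$ converge weak\* to a measure $m_i$ on $L_i$, for every $i$. Let $\lambda_i$ be the mass of $m_i$. Let $(x_i,t_i)$ be the barycenter of $m_i/\lambda_i$, or any point of $G_f$ if $\lambda_i=0$. Then $f(x_i)\le t_i$, by (C3) or, in the finite case, by convexity.

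Partitions of unity approximate the identity of $L_i$ uniformly by continuous maps with finite-dimensional range. Consequently, for each $j$,

$$\int_{L_j}(1,z,s)\,d\mu_n\longrightarrow\sum_{i\le j}\lambda_i(1,x_i,t_i)\quad\text{in }\mathbb R\times E\times\mathbb R.\tag{9}$$

In particular $\sum_i\lambda_it_i\le t$. By metrizability, we can choose $n_j\to\infty$ so that the difference of the two sides of (9), taken at $n=n_j$, tends to $0$. Since $G_f$ is convex,

$$\int_{G_f\setminus L_j}(1,z,s)\,d\mu_{n_j}=\theta_j(1,z_j,s_j)$$

with $\theta_j\ge0$ and $(z_j,s_j)\in G_f$. By (8), $\theta_jf(z_j)\le2^{-j}$. Thus (7) holds, and (C1) gives $f(x)\le\sum_i\lambda_it_i\le t$. $\square$

We can now prove the representation theorem.

**Theorem 8.** *Let $E$ be a separable Fréchet space. Assume that $\Omega$ satisfies (H) and is not convexly compact.*

1. *Every $f:E\to[0,+\infty]$ satisfying (C1)–(C3) belongs to $\mathcal R(E,\Omega)$.*
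2. *Every $f\in\mathcal R(E,\Omega)$ satisfies (C1). It satisfies (C2) if $F$ is separable and metrizable, and (C3) if $F$ is in addition locally convex.*

*In particular, (C1)–(C3) characterize $\mathcal R(E,\Omega)$ when $F$ is separable, metrizable and locally convex.*

*Proof.* (1) If $f\equiv+\infty$, take the empty graph. Otherwise choose a continuous surjection $g=(\xi,\tau):\mathcal N\to G_f$. Composing with the shift, we may assume that $g(\omega)$ does not depend on $\omega_1$.

For a nonempty finite sequence $\kappa$ of positive integers, put $\iota(\kappa):=2^{\kappa_1}3^{\kappa_2}5^{\kappa_3}\cdots$. The map $\iota$ is injective and $\iota(\kappa)\ge\kappa_1$. Let $(\delta_n)$ be the unit vectors of $\ell_1$, write $\omega|m:=(\omega_1,\dots,\omega_m)$, and define

$$v(\omega):=\sum_{m\ge1}2^{-m}\delta_{\iota(\omega|m)},\qquad C:=\overline{\operatorname{co}}\{(\xi(\omega),\tau(\omega)v(\omega)):\omega\in\mathcal N\}\subset E\times\ell_1^+.$$

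We claim that

$$f(x)\le\|a\|_1,\qquad\forall(x,a)\in C.\tag{10}$$

Given $(x,a)\in C$, take finitely supported probability measures $\nu_n$ on $\mathcal N$ with $\int\xi\,d\nu_n\to x$ and $a^n:=\int\tau v\,d\nu_n\to a$. Then

$$\int\tau\,d\nu_n=\|a^n\|_1\to\|a\|_1,\qquad \int_{\{\omega|m=\kappa\}}\tau\,d\nu_n=2^ma^n_{\iota(\kappa)}\quad(\kappa\in\mathbb N^m).$$

A norm convergent sequence in $\ell_1$ has uniformly small tails. Hence there are finite sets $I_{j,m}\subset\mathbb N^m$, increasing in $j$, such that

$$\int_{\{\omega|m\notin I_{j,m}\}}\tau\,d\nu_n\le2^{-j-m},\qquad\forall n,j,m.$$

The sets $N_j:=\{\omega:\omega|m\in I_{j,m}\text{ for all }m\}$ are compact and increasing, and $\int_{\mathcal N\setminus N_j}\tau\,d\nu_n\le2^{-j}$. Lemma 7, applied to the images of $\nu_n$ under $g$ and to $L_j:=g(N_j)$, proves (10).

Define $M$ by

$$\operatorname{gph}M:=\{(x,Ja):(x,a)\in C\}.\tag{11}$$

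This set is convex, and it is closed by the last assertion of Lemma 6. Formulas (2), (6) and (10) give $\mathcal T_{M,\Omega}(\cdot,0)\ge f$.

For the reverse inequality, let $f(x)<t$ and $k\in\mathbb N$. Choose $\omega$ with $g(\omega)=(x,t)$ and $\omega_1=k$. Then $tJv(\omega)\in M(x)$, and $v(\omega)$ is a vector of norm one supported on indices $n\ge k$. By (6),

$$\mathcal T_{M,\Omega}(x,0)\le t\sup_{n\ge k}c_n.$$

Let $k\to\infty$ and then $t\downarrow f(x)$.

(2) Let $f=\mathcal T_{M,\Omega}(\cdot,0)$. Suppose that (7) holds and $\sum_i\lambda_if(x_i)<t<\infty$. Choose $t_i>f(x_i)$ and $s_j>f(z_j)$ with $\sum_i\lambda_it_i\le t$ and $\theta_js_j\to0$. Then choose $y_i\in M(x_i)\cap t_i\Omega$ and $y_j'\in M(z_j)\cap s_j\Omega$. By (3), $y:=\sum_i\lambda_iy_i\in t\Omega$, and $\theta_jy_j'\to0$ by boundedness. For large $j$ the points

$$\frac{\sum_{i\le j}\lambda_i(x_i,y_i)+\theta_j(z_j,y_j')}{\sum_{i\le j}\lambda_i+\theta_j}$$

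belong to $\operatorname{gph}M$, and they converge to $(x,y)$. Hence $f(x)\le t$, which proves (C1).

If $F$ is separable and metrizable, then $\Omega$ is Polish. The set

$$R:=\{(x,t,w)\in E\times(0,\infty)\times\Omega:tw\in M(x)\}$$

is closed in this product, so its projection $P$ on $E\times(0,\infty)$ is analytic. Since $G_f\subset P\subset\operatorname{epi}f$, we have $G_f=\bigcup_n(P+(0,1/n))$. This proves (C2).

Assume also that $F$ is locally convex. Let $\mu$ be a probability measure on a compact set $L\subset G_f$, with barycenter $(\bar x,\bar t)$; note that $\bar t>0$. Choose a $\mu$-measurable map $w:L\to\Omega$ with $(x,t,w(x,t))\in R$. The image of $(t/\bar t)\,d\mu$ under $w$ is a Borel probability measure on the Polish space $\Omega$. It is a countable convex combination of compactly supported probability measures, so by (3) it has a barycenter $\bar w\in\Omega$. For each $\Lambda\in(E\times F)^*$,

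$$\Lambda(\bar x,\bar t\bar w)=\int\Lambda(x,tw(x,t))\,d\mu\le\sup_{\operatorname{gph}M}\Lambda.$$

By separation, $\bar t\bar w\in M(\bar x)$. Thus $f(\bar x)\le\bar t$, which proves (C3). $\square$

In finite dimensions the conditions simplify. Let $\bar f$ denote the l.s.c. hull of $f$.

**Lemma 9.** *A function $f:\mathbb R^d\to[0,+\infty]$ satisfies (C1) if and only if it is convex and has the following two properties:*

**(C4)** *$\bar f(x)=0$ implies $f(x)=0$;*

**(C5)** *for every $h\in\mathbb R^d$, the inequality $\bar f(\cdot+h)\le\bar f$ implies $f(\cdot+h)\le f$.*

*Every convex $f$ on $\mathbb R^d$ satisfies (C3).*

*Proof.* The last assertion is the finite-dimensional barycenter property of Section 2. We may assume that $\operatorname{dom}f\ne\emptyset$.

Suppose that (C1) holds. If $\bar f(x)=0$, take $z_j\to x$ with $f(z_j)\to0$, and use $\lambda_i=0$ and $\theta_j=1$. This gives (C4). Next let $\bar f(\cdot+h)\le\bar f$ and $f(x)<\infty$. Choose $z_j$ with $|z_j-x-jh|\le1$ and $f(z_j)\le f(x)+1$. Applying (C1) with $x_1=x$, $\lambda_1=1$, all other $\lambda_i=0$, and $\theta_j=1/j$ gives $f(x+h)\le f(x)$.

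Conversely, let $f$ be convex and satisfy (C4) and (C5). Let $K$ be the closed convex cone generated by $\{1\}\times\operatorname{epi}\bar f$. By [20, Theorem 8.2], $K$ consists of the positive multiples of points of this set, together with $\{0\}$ times the recession cone of $\operatorname{epi}\bar f$. Hence, for $(\theta,h,0)\in K$,

$$f(h/\theta)=0\ \text{ if }\theta>0,\qquad f(\cdot+h)\le f\ \text{ if }\theta=0.\tag{12}$$

We have $K\cap(-K)=\{0\}\times L\times\{0\}$ for a subspace $L$. By (12), $f$ is invariant under translations from $L$.

Assume (7), with $t:=\sum_i\lambda_if(x_i)<\infty$. By orthogonal projection we may suppose that $x_i,z_j,x\in L^\perp$. The vectors

$$p_i:=\lambda_i(1,x_i,f(x_i)),\qquad r_j:=\theta_j(1,z_j,f(z_j))$$

then lie in $K\cap(\mathbb R\times L^\perp\times\mathbb R)$. This closed convex cone contains no line, so some linear functional dominates the Euclidean norm on it. Since $\sum_{i\le j}p_i+r_j\to(1,x,t)$, it follows that $\sum_i|p_i|<\infty$. Write $\sum_ip_i=(\lambda,x',t)$. Then $r_j\to(\theta,h,0)\in K$, where $\lambda+\theta=1$ and $x'+h=x$.

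If $\lambda=0$, then $x=h$ and $f(x)=0$ by (12). If $\lambda>0$, the barycenter property gives $f(x'/\lambda)\le t/\lambda$. Now (12) yields $f(x)\le t$, directly when $\theta=0$ and by convexity when $\theta>0$. $\square$

Combining Theorem 8 and Lemma 9 gives the following description, with no assumption of local convexity.

**Corollary 10.** *Assume that $\Omega$ satisfies (H) and is not convexly compact. Then $\mathcal R(\mathbb R^d,\Omega)$ contains every convex $f:\mathbb R^d\to[0,+\infty]$ that has analytic sublevel sets and satisfies (C4) and (C5). If $F$ is separable and metrizable, it contains no other functions.*

Separability cannot be omitted from the necessity of (C2).

**Proposition 11.** *Let $\Omega$ be the closed unit ball of $\ell_\infty$, and let $E$ be a separable Fréchet space. Then $\mathcal R(E,\Omega)$ consists of all $f:E\to[0,+\infty]$ satisfying (C1).*

*Proof.* Necessity is part of Theorem 8. Conversely, let $f$ satisfy (C1). The set $G_f$ has at most the cardinality of the continuum. So $\ell_1(G_f)$ embeds isometrically in $C[0,1]^*$, and hence in $\ell_\infty$. It suffices to construct $M$ with values in $\ell_1(G_f)$. Put

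$$\operatorname{gph}M:=\overline{\operatorname{co}}\{(z,s\delta_{(z,s)}):(z,s)\in G_f\}.$$

Clearly $\Delta_M(\cdot,0)\le f$. If $a\in M(x)$, there are finitely supported probability measures $\mu_n$ with $\int(z,s\delta_{(z,s)})\,d\mu_n\to(x,a)$. Their barycenters converge to $(x,\|a\|_1)$, and norm convergence in $\ell_1(G_f)$ gives (8) with finite sets $L_j$. By Lemma 7, $f(x)\le\|a\|_1$. $\square$

Likewise, local convexity cannot be omitted from the necessity of (C3).

**Example 12.** Let $\Sigma$ be the set of finite binary words, including the empty word, and let $E:=\mathbb R^\Sigma$ with the product topology. Put

$$q_n(y):=2^{-n/2}\sum_{|\kappa|=n}|y_\kappa|^{1/2},\qquad F:=\{y\in E:q_n(y)\to0\}.$$

With the F-norm $\sup_nq_n$, the space $F$ is separable and complete, and it embeds continuously in $E$. Let

$$\Omega:=\{y\in F:\ y\ge0,\ y_\emptyset\le1,\ y_\kappa=y_{\kappa0}+y_{\kappa1}\text{ for all }\kappa\}.$$

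By the Cauchy–Schwarz inequality, $q_n\le1$ on $\Omega$. Since $q_n(\lambda y)=|\lambda|^{1/2}q_n(y)$, the closed convex set $\Omega$ is bounded, and (H) holds.

The set $\operatorname{gph}M:=\{(y,y):y\in\Omega,\ y_\emptyset=1\}$ is closed and convex in $E\times F$. The function $f:=\mathcal T_{M,\Omega}(\cdot,0)$ equals $1$ on $\{y\in\Omega:y_\emptyset=1\}$ and $+\infty$ elsewhere.

For $\omega\in\{0,1\}^{\mathbb N}$, let $y^\omega$ equal $1$ at the initial segments of $\omega$ and $0$ at all other words. Then $q_n(y^\omega)=2^{-n/2}$, so the points $(y^\omega,2)$ form a compact subset of $G_f$. Their barycenter for the coin-tossing measure is $(\bar y,2)$, where $\bar y_\kappa=2^{-|\kappa|}$. Since $q_n(\bar y)=1$ for all $n$, we have $f(\bar y)=+\infty$, and (C3) fails. In particular $f$ is not l.s.c., so $\Omega$ is not convexly compact.

## 5. Application: Non-Borel Minimal Time Functions

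Let $\mathbb D$ be the open unit disc of $\mathbb R^2$ and $\mathbb S$ its boundary. For $A\subset\mathbb S$ define

$$f_A(x):=\begin{cases}1,&x\in\mathbb D\cup A,\\ 2,&x\in\mathbb S\setminus A,\\ +\infty,&|x|>1.\end{cases}$$

Every open segment joining two distinct points of the closed disc lies in $\mathbb D$, so $f_A$ is convex. Its l.s.c. hull has no zeros and no nonzero recession direction, so (C4) and (C5) hold. Condition (C2) holds exactly when $A$ is analytic.

**Theorem 13.** *Let $F$ be a Hausdorff topological vector space, and let $\Omega\subset F$ satisfy (H). The following assertions are equivalent.*

1. *$\Omega$ is convexly compact.*
2. *Every decreasing sequence of nonempty closed convex subsets of $\Omega$ has a common point.*
3. *$\mathcal T_{M,\Omega}$ is l.s.c. for every Hausdorff topological vector space $E$ and every $M:E\rightrightarrows F$ with closed convex graph.*
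4. *$\mathcal T_{M,\Omega}(\cdot,0)$ is Borel for every $M:\mathbb R^2\rightrightarrows F$ with closed convex graph.*

*Proof.* Clearly 1 implies 2, and 3 implies 4. Assertion 2 excludes escaping sequences in $\Omega$, so it implies 3 by Theorem 5. If 1 fails, choose an analytic non-Borel set $A\subset\mathbb S$. By Corollary 10, $f_A\in\mathcal R(\mathbb R^2,\Omega)$, so 4 fails. $\square$

Theorem 14 of [1] assumes lower semicontinuity and a nonempty convex subdifferential at a point outside the graph. Even for the distance to images, these two hypotheses can hold on a prescribed analytic subset of a circle and fail on the rest of it.

**Corollary 14.** *Let $F$ be a nonreflexive Banach space, with its given norm, and let $A\subset\mathbb S$ be analytic. There is $M:\mathbb R^2\rightrightarrows F$ with closed convex graph such that $\Delta_M(\cdot,0)=f_A$ and, for $x\in\mathbb S$,*

$$\partial\Delta_M(x,0)\ne\emptyset\iff\Delta_M\text{ is l.s.c. at }(x,0)\iff x\in A.$$

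*Proof.* By Šmulian's theorem, the closed unit ball $\Omega$ is not convexly compact. Here $X=F$, and the functional $\psi$ of Lemma 6 is an element of norm one of $F^*$. Define $M$ by (11) with $f=f_A$. By (6) and (10), $\psi\ge1$ on every value of $M$. Therefore

$$\Delta_M(x',y)\ge1-\psi(y),\qquad\forall(x',y)\in\mathbb R^2\times F.$$

Thus $(0,-\psi)\in\partial\Delta_M(x,0)$ for $x\in A$. Subdifferentiability implies lower semicontinuity. The latter fails for $x\in\mathbb S\setminus A$, because $f_A(x)=2$ while $f_A=1$ on $\mathbb D$. $\square$

The next corollary gives non-Borel examples with a constant nonempty target.

**Corollary 15.** *Assume that $\Omega$ satisfies (H), is not convexly compact, and spans a subspace of algebraic codimension at least two in $F$. Then $T_{S,\Omega}$ is not Borel for some nonempty closed bounded convex set $S\subset F$.*

*Consequently, a Banach space is reflexive if and only if $T_{S,\Omega}$ is Borel for all nonempty closed bounded convex subsets $S$ and $\Omega$ with $0\in\Omega$.*

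*Proof.* Take an analytic non-Borel set $A\subset\mathbb S$ and a mapping $M$ with closed convex graph such that $\mathcal T_{M,\Omega}(\cdot,0)=f_A$. Choose an injective linear map $V:\mathbb R^2\to F$ whose range meets $X$ only at $0$. Put

$$S:=\{Vx+y:\ |x|\le1,\ y\in M(x)\cap3\Omega\}.$$

This set is nonempty, bounded and convex. It is closed because the disc is compact and $\operatorname{gph}M$ and $\Omega$ are closed. By the choice of $V$, the set $S$ meets $Vx+t\Omega$ exactly when $|x|\le1$ and $M(x)\cap3\Omega\cap t\Omega\ne\emptyset$. Hence $T_{S,\Omega}\circ V=f_A$.

In a nonreflexive Banach space, apply this to the unit ball of a closed subspace of codimension two. In a reflexive space, Theorem 5 gives lower semicontinuity, the case $\Omega=\{0\}$ being trivial. $\square$

**Remark 16.** Three features of Theorem 13 cannot be changed.

1. The plane cannot be replaced by the line, since every convex function $\mathbb R\to[0,+\infty]$ is Borel.
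2. Empty values cannot be excluded in general. If $0\in\operatorname{int}\Omega$ and all values of $M$ are nonempty, then $\mathcal T_{M,\Omega}(\cdot,0)$ is finite and convex on $\mathbb R^2$, hence continuous.
3. Completeness of $\Omega$ cannot be replaced by closedness. Let $F$ be the space of finitely supported sequences with the $\ell_1$ norm, and let $\Omega$ be its closed unit ball. The unit vectors form an escaping sequence, so $\Omega$ is not convexly compact. However, $\Omega$ is $\sigma$-compact. Every member of $\mathcal R(\mathbb R^2,\Omega)$ therefore has $\sigma$-compact strict sublevel sets and is Borel.
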